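# The Price of Local Planning in Logistic Contextual Slate Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient slate bandit algorithms learn one global model and then plan locally: each of the $N$ slots picks its item without seeing what the other slots have been offered. We ask how much regret this costs, and how much coordination removes the cost. The item sets may adapt to the past, and a coordinator may broadcast $B$ bits over the $T$ rounds. Groups of $n$ slots share a $d$-dimensional parameter, so there are $D=Nd/n$ unknowns. For bounded parameters and item sets of unrestricted size, we prove that the minimax regret is

$$\tilde\Theta\Big(\min\big\{T,\ DT/\sqrt{T_{\rm eff}}\big\}\Big),\qquad T_{\rm eff}=\min\Big\{T,\ \frac Tn+\frac Bd\Big\}.$$

If the slots have no private randomness, $T/n$ becomes $\min\{T,B\}/n$. Deterministic slots that do not communicate therefore suffer linear regret. With a separate parameter for each slot, logarithmically many random bits per round recover the centralized rate, in polynomial time and without a diversity assumption. With shared parameters, independent selection loses a factor $\sqrt n$, and about $d$ bits per round are necessary and sufficient to remove the loss. The lower bound holds even if the coordinator sees all current item sets, while our algorithms broadcast only random bits.

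## 1 Introduction

In a slate bandit problem, a learner fills $N$ slots with one item each and receives a single reward for the result. Web pages, advertisements and prompts are all assembled in this way. There are exponentially many slates, so practical algorithms treat the slots one at a time. Goyal and Sinha (2025) made this a design principle for logistic rewards. One model is fitted to all past data (*global learning*), and each slot then uses it to choose from its own item set (*local planning*). Their analysis assumes that the selected items are diverse. It does not say what local planning costs in general.

A small example shows that there is a cost. Take two slots, $d=1$ and $\theta^\star=\pm(1,1)/\sqrt2$. Offer the first slot the items $\pm1/\sqrt2$. If its rule is deterministic, the environment can predict its choice $x$ and offer the second slot only $-x$. Every reward is then a fair coin, and the regret is linear for one of the two signs. A learner that sees both item sets avoids this easily.

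Independent randomization prevents exact cancellation, but it has a weakness of its own. Suppose that $n$ slots share a parameter, as is natural when they hold the same kind of content. Independent choices move the sum of their features by about $\sqrt n$, whereas a concerted choice can move it by $n$. Thompson sampling acts in concert by sending every slot the same random vector. We determine how much coordination is really needed.

### 1.1 Our Contributions

1. We give a polynomial-time local planner, `Slate-Pair-OFU`, with regret $\tilde O(D\sqrt{nT})$ for adaptive item sets (Theorem 3.1). In the model of Goyal and Sinha, where $n=1$, this is the optimal $\tilde O(Nd\sqrt T)$. It needs one private bit per slot, or $\lceil\log_2(N+1)\rceil$ shared bits, in each round.

2. We give a second planner, `Slate-Shared-TS`, with regret $\tilde O(D\sqrt T+DT\sqrt{d/B})$ for every $n$ (Theorem 4.1). Its planning step is one linear maximization per slot. Its learning step takes exponential time.

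3. Our main result is a lower bound showing that the better of these two planners is optimal for every budget $B$ and group size $n$, with or without private randomness (Theorem 5.1 and Corollary 5.2). A round of independent randomization is worth $1/n$ of a centrally planned round, and a broadcast bit is worth $1/d$ of one.

These statements treat the parameter norm as a constant. The theorems give the dependence on the norm and on the number of items.

### 1.2 Related Work

Slot-level algorithms for slates appear in Kale et al. (2010), Dimakopoulou et al. (2019) and Goyal and Sinha (2025). The last of these is closest to our work. Without locality, the minimax rate is $\tilde\Theta(D\sqrt T)$ (Abbasi-Yadkori et al., 2011; Abeille et al., 2021). Standard polynomial-time methods for large, changing action sets give $\tilde O(D^{3/2}\sqrt T)$ (Abeille and Lazaric, 2017; Zhu et al., 2022). Feel-Good Thompson sampling (Zhang, 2022) attains $\tilde O(D\sqrt T)$, and can be read as a local planner that broadcasts a full parameter vector in every round. Jin (2026) determined the cost of adaptive action sets for a centralized learner with finitely many actions. We know of no earlier lower bound that separates local from central planning.

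In distributed bandits (Wang et al., 2020; Amani et al., 2023), agents receive their own rewards and communicate in order to pool data. Here all past data are pooled for free, and bits are spent only on acting together. Our coordinator is modelled on the coordination complexity of Cummings et al. (2016), who study one-shot optimization. Limited and secretly shared randomness have also been studied in repeated games (Neyman and Okada, 2000; Gossner and Tomala, 2007).

Our proofs borrow several tools. Randomizing between two actions to isolate their difference is the idea behind action centering (Greenewald et al., 2017; Krishnamurthy et al., 2018). The second planner combines the weights of Zhang (2022), the decoupling argument of Russo and Van Roy (2016), and the sparsification of shared randomness by Newman (1991). The lower bound uses transcript guessing from communication complexity, the halving argument (Littlestone, 1988), and an exponential potential in the spirit of vector balancing (Spencer, 1977).

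## 2 Preliminaries

**Notations:** We write $[N]=\{1,\dots,N\}$, $\|x\|$ for the Euclidean norm, and $\|x\|_A^2=x^\top Ax$. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithms of $N,d,T$ and of the norm bound $S$ below. Ties are broken by a fixed rule.

### 2.1 Slate Bandits

In round $t\in[T]$, slot $i\in[N]$ is offered a set $\mathcal X^i_t\subset\mathbb R^d$ of at most $K$ items, each of norm at most $1/\sqrt N$. We assume $K\ge2$ and put
$$k=\min\{d,\log_2K\}.$$
The chosen items form the slate $x_t=(x_t^1,\dots,x_t^N)\in\mathcal X_t=\prod_i\mathcal X_t^i$. The *history* $\mathcal H_t$ consists of all item sets, slates and rewards before round $t$. The environment draws the item sets from a distribution that may depend on $\mathcal H_t$.

**Logistic rewards:** The reward $y_t\in\{0,1\}$ has conditional mean $\mu(x_t^\top\theta^\star)$, where $\mu(u)=1/(1+e^{-u})$. We write $P_\theta(y\mid x)$ for its law under a parameter $\theta$. The regret is
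$$R(T)=\mathbb E\sum_{t=1}^T\Big[\max_{x\in\mathcal X_t}\mu(x^\top\theta^\star)-\mu(x_t^\top\theta^\star)\Big].$$

The slots are divided into $G$ known groups of size $n=N/G$. The parameter $\theta^\star$ lies in
$$\Theta=\{(\theta^1,\dots,\theta^N)\in\mathbb R^{Nd}:\ \|\theta\|\le S,\ \ \theta^i=\theta^j\text{ whenever }i,j\text{ share a group}\}.$$
This is a ball of dimension $D=Gd$. The case $n=1$ is the reward model of Goyal and Sinha (2025). We take $S\ge1$ and set $\kappa=1/\dot\mu(S)$, so that $\kappa\ge4+S^2$.

**Definition 2.1 (Local planner).** A *local planner with budget $B$* consists of a coordinator and $N$ slots, each with an independent random tape. Round $t$ has two steps.

1. The coordinator sees $\mathcal H_t$, all current item sets and all tapes. It broadcasts a message $J_t$, which may be empty.
2. Slot $i$ chooses $x_t^i$ as a function of $\mathcal H_t$, $\mathcal X^i_t$, $J_1,\dots,J_t$ and its own tape.

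The sequence $(J_1,\dots,J_T)$ must always lie in a fixed set $\mathcal W$ of size at most $2^B$. The environment sees neither messages nor tapes. The planner is *coinless* if only the coordinator has a tape.

**Remarks on Definition 2.1:** Learning is global, because every slot sees the whole history. The budget can be spent on a secret seed, on a conversation among the slots, or on advice about the current item sets. The timing of messages is charged too. The algorithm `Slate-GLM-OFU` of Goyal and Sinha is a coinless planner with $B=0$.

Our results are stated in terms of the *effective horizon*
$$T_{\rm eff}=\begin{cases}\min\{T,\ T/n+B/d\}&\text{with private coins,}\\[2pt] \min\{T,\ \min\{T,B\}/n+B/d\}&\text{for coinless planners.}\end{cases}$$
Division by zero is read as $+\infty$.

## 3 `Slate-Pair-OFU`

In our first planner, each slot computes a greedy item and an optimistic challenger. A random bit decides between them.

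> **Algorithm 1** `Slate-Pair-OFU`
>
> **Inputs:** $T$, $S$ and a rate $\rho\in(0,1]$. Set $\gamma=\sqrt{\kappa\rho T/n}$ and $W_1^i=4I_d$.
>
> In each round $t$, every slot $i$ does the following.
>
> 1. Compute $\theta_t\in\Theta$ minimizing $\mathcal L_t(\theta)=-\sum_{s<t}\log P_\theta(y_s\mid x_s)$ up to an additive error of $1$, by a fixed deterministic method.
> 2. Find $a_t^i=\arg\max_{x\in\mathcal X_t^i}x^\top\theta_t^i$.
> 3. Find $b_t^i=\arg\max_{x\in\mathcal X_t^i}\ x^\top\theta_t^i+\gamma\|x-a_t^i\|^2_{(W_t^i)^{-1}}$, and put $z_t^i=b_t^i-a_t^i$.
> 4. Obtain a bit $\xi_t^i$ and play $x_t^i=a_t^i+\xi_t^iz_t^i$.
> 5. Set $W_{t+1}^i=W_t^i+\rho\,z_t^i(z_t^i)^\top$.

With private coins, we take $\rho=1$ and let the $\xi_t^i$ be independent fair bits. In the coinless version, the coordinator speaks with probability $\rho$ and sends a uniform string of $\lceil\log_2(N+1)\rceil$ bits. Then $\xi_t^i$ is the inner product, modulo 2, of this string with the binary expansion of $i$. These bits are fair and pairwise independent. In silent rounds $\xi^i_t=0$. Lemma A.2 chooses $\rho$ to fit the budget.

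Pairwise independence makes the expected design matrix dominate a block-diagonal matrix, which is the role played by diversity in earlier work. The bonus in Step 3 is a *squared* norm, so it splits over the blocks without loss.

**Theorem 3.1 (Regret of `Slate-Pair-OFU`).** With private coins and $B=0$,
$$R(T)=\tilde O\big(D\sqrt{\kappa nT}\big).$$
The coinless version with budget $B$ satisfies
$$R(T)=\tilde O\Big(DT\sqrt{\kappa n/\min\{T,B\}}\Big).$$

The proof is in Appendix B.

**Remark:** A round requires one convex program in dimension $D$ and $O(Kd^2)$ further operations per slot.

## 4 `Slate-Shared-TS`

Our second planner occasionally has all slots follow the same sampled parameter. Let $\Theta_T\subset\Theta$ be a $1/T$-net of $\Theta$ with at most $(3ST)^D$ points, and let
$$h_t(\theta)=\max_{x\in\mathcal X_t}x^\top\theta=\sum_i\max_{x\in\mathcal X^i_t}x^\top\theta^i .$$
To save bits, the sample is drawn from a codebook of size $M$, where $\log M=\tilde O(k)$. The codebook depends only on the history, so every slot can compute it.

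> **Algorithm 2** `Slate-Shared-TS`
>
> **Inputs:** $T$, $S$, a rate $\rho\in(0,1]$ and $\eta>0$.
>
> In each round $t$:
>
> 1. Form the distribution $q_t(\theta)\propto\prod_{s<t}\sqrt{P_\theta(y_s\mid x_s)}\,e^{\eta h_s(\theta)}$ on $\Theta_T$. Let $\bar\theta_t$ be its mean.
> 2. Compute the codebook $\phi_1,\dots,\phi_M$ for $q_t$ given by Lemma C.2.
> 3. With probability $\rho$, the coordinator sends a uniform $j\in[M]$, and all slots set $\phi=\phi_j$. Otherwise they set $\phi=\bar\theta_t$.
> 4. Slot $i$ plays $\arg\max_{x\in\mathcal X_t^i}x^\top\phi^i$.

This planner is coinless. We also consider a *private variant*, in which nothing is sent and each slot draws its own $\phi$ from $q_t$.

**Theorem 4.1 (Regret of `Slate-Shared-TS`).** For suitable $\rho$ and $\eta$, Algorithm 2 with budget $B$ satisfies
$$R(T)=\tilde O\Big(DT\sqrt{\kappa/\min\{T,B/k\}}\Big).$$
The private variant satisfies $R(T)=\tilde O\big(\sqrt{\kappa NKDT}\big)$.

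The proof is in Appendix C.

## 5 Lower Bound

We now show that no other use of the budget does better.

**Theorem 5.1 (Lower bound).** There are absolute constants $c,d_0>0$ such that the following holds for $N\ge2$ and $d\ge d_0$. For every local planner with budget $B$, there are an environment and a parameter $\theta^\star\in\Theta$ with $\|\theta^\star\|\le1$ for which
$$R(T)\ \ge\ c\,\sqrt{\frac kd}\ \min\Big\{T,\ \frac{DT}{\sqrt{T_{\rm eff}}}\Big\}.$$

The proof, given in Appendix D, has three parts.

First, we remove the coordinator and let each slot guess the whole message sequence. All guesses are right with probability at least $2^{-NB}$. The guessing slots are independent given the history.

Second, we build item sets against the guessing slots. Within a group, each slot is offered only items that are nearly orthogonal to the likely sum of the earlier slots' choices. A quarter of the hypercube always qualifies. The group sums then stay short with such high probability that the conclusion survives the factor $2^{NB}$.

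Third, short sums reveal little about $\theta^\star$. As long as $\theta^\star$ is unknown, the item sets contain a much better slate than the one played.

**Corollary 5.2 (Minimax regret).** Let $S=1$, $N\ge2$, $d\ge d_0$ and $K\ge2^d$. With or without private coins, the minimax regret of local planners with budget $B$ is
$$\tilde\Theta\Big(\min\big\{T,\ DT/\sqrt{T_{\rm eff}}\big\}\Big).$$

*Proof.* Here $k=d$, so Theorem 5.1 gives the lower bound. Theorems 3.1 and 4.1 give upper bounds of the form $\tilde O(DT/\sqrt{T'})$, and the larger of the two values of $T'$ is at least $T_{\rm eff}/2$. The regret is also always at most $T$. ∎

For example, let all slots share one parameter, with $N\ge d$, private coins and large $T$. The minimax regret, up to logarithms, is as follows.

| Bits per round | $0$ | $1$ | $d$ |
|---|---|---|---|
| Regret | $d\sqrt{NT}$ | $d^{3/2}\sqrt T$ | $d\sqrt T$ |

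**Remark:** The separation does not require large item sets. Let $S=1$ and $T_{\rm eff}\ge D^2$. Theorems 4.1 and 5.1 also match in the following two cases.

- For constant $K$, private coins and $B\le T$, the minimax regret is $\tilde\Theta\big(\min\{\sqrt{NDT},\,DT/\sqrt B\}\big)$.
- For any $K$ and $dT/n\le B\le kT$, it is $\tilde\Theta\big(DT\sqrt{k/B}\big)$.

## 6 Conclusions

We determined the regret of local planning as a function of the coordination budget. When each slot has its own parameter, a little randomness makes locality free. When parameters are shared, locality has a polynomial cost. In the regimes where our bounds match, messages about the current item sets reduce this cost no faster than random bits do.

Several questions remain. Our lower bound uses an adaptive, computationally unbounded environment that knows the planner's rules, so it says nothing about i.i.d. item sets. Our upper bounds carry a factor $\sqrt\kappa$ that we have not tried to remove, and Algorithm 2 is not efficient. We have also not found the exact dependence on $K$ in every regime. The results of Jin (2026) indicate that this is delicate even for one slot.

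## Appendix A: General Results and Notations

Let $x_t^\star$ be an optimal slate in round $t$. We call $(x_t^\star-x_t)^\top\theta^\star$ the *logit regret* of that round. The regret of a round is at most its logit regret. When $\|\theta^\star\|\le1$, it is also at least $\dot\mu(1)$ times the logit regret.

We write $\mathbb E_t$ for expectation given the earlier rounds and the current item sets, and put $\Sigma_t=\mathbb E_t[x_tx_t^\top]$. Slates have norm at most $1$, so $\log P_\theta(y\mid x)$ and $h_t(\theta)$ are $1$-Lipschitz in $\theta$. Define
$$r_t(\theta)=\sqrt{P_\theta(y_t\mid x_t)/P_{\theta^\star}(y_t\mid x_t)}.$$

**Lemma A.1.** For every $\theta\in\Theta$,
$$\mathbb E_t\,r_t(\theta)\le1-\frac{\|\theta-\theta^\star\|_{\Sigma_t}^2}{16\kappa}.$$

*Proof.* Let $\psi(u)=\log(1+e^u)$, $u=x_t^\top\theta$ and $u'=x_t^\top\theta^\star$. Since $\psi''\ge1/\kappa$ on $[-S,S]$, the mean of $r_t(\theta)$ given $x_t$ is
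$$\exp\Big(\psi\big(\tfrac{u+u'}2\big)-\tfrac{\psi(u)+\psi(u')}2\Big)\le\exp\Big(-\frac{(u-u')^2}{8\kappa}\Big).$$
We have $(u-u')^2/(8\kappa)\le1/2$, and $e^{-a}\le1-a/2$ on $[0,1]$. Averaging over $x_t$ finishes the proof. ∎

**Lemma A.2.** Suppose that in each round, independently with probability $\rho$, the coordinator sends one of $M$ messages. Let $L=\lfloor B/\log_2(1+TM)\rfloor$, assume $L\ge1$, and set $\rho=\min\{1,L/(2T)\}$. Silencing the coordinator after $L$ messages respects the budget $B$ and adds $O(\sqrt{T/\rho})$ to the regret.

*Proof.* There are at most $(1+TM)^L\le2^B$ message sequences. If $L\ge T$, the cap has no effect. Otherwise, a Chernoff bound shows that it is exceeded with probability at most $e^{-L/6}$. The added regret is then at most $Te^{-L/6}=O(T/\sqrt L)=O(\sqrt{T/\rho})$. ∎

We therefore analyze both algorithms without the cap, with
$$1/\rho=O\big(1+T\log(1+TM)/B\big).\tag{1}$$
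If $L=0$, the budget-dependent bounds in Theorems 3.1 and 4.1 follow from $R(T)\le T$.

## Appendix B: Regret Analysis for `Slate-Pair-OFU`

*Proof of Theorem 3.1.* Put $e_t=\theta^\star-\theta_t$. In a round with pairwise independent fair bits, and for any fixed $e$, the variance of $e^\top x_s$ is $\frac14\sum_i((e^i)^\top z_s^i)^2$. Such a round occurs with probability $\rho$, so
$$\|e\|_{\Sigma_s}^2\ge\frac\rho4\sum_i\big((e^i)^\top z_s^i\big)^2\qquad\text{for all }e\in\mathbb R^{Nd}.$$
We combine this with Lemma B.1 and $\|e_t\|^2\le4S^2\le4\kappa$. With probability at least $1-1/T$, for all $t$,
$$\sum_i\|e_t^i\|^2_{W_t^i}\le\beta:=C\kappa D\log(3ST).\tag{2}$$
The failure event adds at most $1$ to the regret.

Assume (2). Fix a round and drop the subscript $t$. For every $v\in\mathbb R^d$,
$$|v^\top e^i|\le\gamma\|v\|^2_{(W^i)^{-1}}+\frac{\|e^i\|_{W^i}^2}{4\gamma}.\tag{3}$$
Write $u_i=\|z^i\|^2_{(W^i)^{-1}}$. Steps 2 and 3 give $-\gamma u_i\le(z^i)^\top\theta^i\le0$.

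Apply (3) with $v=x^{\star,i}-a^i$, and then use the maximality of $b^i$. This gives
$$(x^{\star,i}-a^i)^\top\theta^{\star,i}\le(z^i)^\top\theta^i+\gamma u_i+\frac{\|e^i\|^2_{W^i}}{4\gamma}\le\gamma u_i+\frac{\|e^i\|^2_{W^i}}{4\gamma}.$$
Applying (3) with $v=z^i$ gives, for either value of $\xi^i$,
$$(a^i-x^i)^\top\theta^{\star,i}\le2\gamma u_i+\frac{\|e^i\|^2_{W^i}}{4\gamma}.$$
So the logit regret of the round is at most $3\gamma\sum_iu_i+\beta/(2\gamma)$.

By Lemma E.1, the sum of $u_i$ over all rounds is at most $2d\log(1+T)/\rho$ for each slot. Since $Nd=nD$,
$$R(T)\le1+\frac{6\gamma nD\log(1+T)}\rho+\frac{\beta T}{2\gamma}=O\Big(D\sqrt{\kappa nT/\rho}\,\log(3ST)\Big).$$
With private coins, $\rho=1$. Without them, we use (1) with $M\le2N$. ∎

### B.1 Supporting Lemmas for Theorem 3.1

The following is the usual likelihood argument (see Zhang, 2006).

**Lemma B.1.** With probability at least $1-1/T$, for all $t\le T$,
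$$\sum_{s<t}\|\theta_t-\theta^\star\|^2_{\Sigma_s}\le C\kappa D\log(3ST).$$

*Proof.* Fix $\theta\in\Theta_T$. By Lemma A.1, the product $\prod_{s<t}r_s(\theta)\exp(\|\theta-\theta^\star\|^2_{\Sigma_s}/(16\kappa))$ is a nonnegative supermartingale. We apply the maximal inequality and a union bound. With probability at least $1-1/T$, for all $t$ and all $\theta\in\Theta_T$,
$$\frac1{16\kappa}\sum_{s<t}\|\theta-\theta^\star\|^2_{\Sigma_s}\le\frac{\mathcal L_t(\theta)-\mathcal L_t(\theta^\star)}2+\log(T|\Theta_T|).$$
Take $\theta$ within distance $1/T$ of $\theta_t$. Then $\mathcal L_t(\theta)\le\mathcal L_t(\theta^\star)+2$ and $\sum_{s<t}\|\theta-\theta_t\|^2_{\Sigma_s}\le1$. The triangle inequality gives the claim. ∎

## Appendix C: Regret Analysis for `Slate-Shared-TS`

Let $V_t$ be the covariance matrix of $q_t$, and put
$$\Delta_t=\mathbb E_{\theta\sim q_t}\|\theta-\theta^\star\|^2_{\Sigma_t}=\mathbb E_t\|x_t\|^2_{V_t}+\|\bar\theta_t-\theta^\star\|^2_{\Sigma_t}.$$

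*Proof of Theorem 4.1.* We first show that
$$\mathbb E_{q_t}h_t-\mathbb E_t[x_t^\top\bar\theta_t]\le\frac3T+\sqrt{\Gamma\,\mathbb E_t\|x_t\|^2_{V_t}},\tag{4}$$
with $\Gamma=3D/\rho$ for Algorithm 2 and $\Gamma=NK$ for the private variant.

**Shared samples.** Let $x(j)$ be the slate played on message $j$. The slate played in a silent round maximizes $x^\top\bar\theta_t$, so $\mathbb E_t[x_t^\top\bar\theta_t]\ge\frac1M\sum_jx(j)^\top\bar\theta_t$. By Lemma C.2 and Cauchy–Schwarz, the left side of (4) is at most
$$\frac3T+\frac1M\sum_jx(j)^\top(\phi_j-\bar\theta_t)\le\frac3T+\sqrt{\frac{3D}M\sum_j\|x(j)\|^2_{V_t}}.$$
Since $\mathbb E_t\|x_t\|_{V_t}^2\ge\frac\rho M\sum_j\|x(j)\|_{V_t}^2$, inequality (4) follows.

**Private samples.** Write the sample of slot $i$ as $\bar\theta_t+V_t^{1/2}\zeta_i$, where $\mathbb E_t\zeta_i=0$ and $\mathbb E_t\zeta_i\zeta_i^\top\preceq I$. Let $u_i\in\mathbb R^{Nd}$ equal $x_t^i-\mathbb E_tx_t^i$ in block $i$ and zero elsewhere. The left side of (4) equals $\sum_i\mathbb E_t[\zeta_i^\top V_t^{1/2}u_i]$.

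The vector $V_t^{1/2}u_i$ takes at most $K$ values. Projecting $\zeta_i$ onto their span bounds the $i$-th term by $(K\,\mathbb E_t\|u_i\|^2_{V_t})^{1/2}$. The $u_i$ are independent and centered, so $\sum_i\mathbb E_t\|u_i\|^2_{V_t}\le\mathbb E_t\|x_t\|^2_{V_t}$. Cauchy–Schwarz over $i$ gives (4).

**Summing over rounds.** We may assume $D\le\Gamma T$, since otherwise $\sqrt{\Gamma DT}\ge T$. Set $\eta=\sqrt{D/(4\kappa\Gamma T)}$, so that $2S\eta\le1$.

Add $\mathbb E_t[x_t^\top(\bar\theta_t-\theta^\star)]\le\|\bar\theta_t-\theta^\star\|_{\Sigma_t}$ to (4). As $\Gamma\ge1$, we obtain
$$\mathbb E_{q_t}h_t-\mathbb E_t[x_t^\top\theta^\star]\le\frac3T+\sqrt{2\Gamma\Delta_t}\le\frac3T+\frac{\Delta_t}{48\kappa\eta}+24\kappa\eta\Gamma .$$
Summing over $t$ and adding the inequality of Lemma C.1 yields
$$R(T)\le3+\frac{D\log(3ST)+1}\eta+4\eta S^2T+24\kappa\eta\Gamma T=O\big(\sqrt{\kappa\Gamma DT}\log(3ST)\big).$$
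For Algorithm 2, we finish by using (1) with $\log M=\tilde O(k)$. ∎

### C.1 Supporting Lemmas for Theorem 4.1

The first lemma adapts the potential argument of Zhang (2022).

**Lemma C.1.** If $2S\eta\le1$, then
$$\mathbb E\sum_t\Big[h_t(\theta^\star)-\mathbb E_{q_t}h_t+\frac{\Delta_t}{48\kappa\eta}\Big]\le\frac{D\log(3ST)+1}\eta+4\eta S^2T.$$

*Proof.* Let $\delta_t(\theta)=h_t(\theta)-h_t(\theta^\star)$, so that $|\delta_t|\le2S$. Define
$$Z_t=\frac1{|\Theta_T|}\sum_{\theta\in\Theta_T}\prod_{s<t}r_s(\theta)e^{\eta\delta_s(\theta)} .$$
Then $Z_1=1$ and $Z_{t+1}/Z_t=\mathbb E_{q_t}[r_te^{\eta\delta_t}]$. For $|a|\le1$ we have $1/3\le e^a\le1+a+a^2$. Together with Lemma A.1 and $\log z\le z-1$, this gives
$$\mathbb E_t\log\frac{Z_{t+1}}{Z_t}\le\eta\,\mathbb E_{q_t}\delta_t+4\eta^2S^2-\frac{\Delta_t}{48\kappa}.$$
Keeping only a net point within distance $1/T$ of $\theta^\star$ shows that $\log Z_{T+1}\ge-\log|\Theta_T|-1$. Sum over $t$ and divide by $\eta$. ∎

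**Lemma C.2 (Codebook).** There is an integer $M$ with $\log M=\tilde O(k)$ for which the following holds. Let $q$ be a distribution on $\Theta_T$ with mean $\bar\theta$ and covariance $V$, and let $V^+$ be the pseudoinverse of $V$. Then there are $\phi_1,\dots,\phi_M$ in the support of $q$ such that:

1. $\frac1M\sum_j\|\phi_j-\bar\theta\|^2_{V^+}\le3D$;
2. for every admissible choice of item sets, the function $h(\theta)=\sum_i\max_{x\in\mathcal X^i}x^\top\theta^i$ satisfies $\frac1M\sum_jh(\phi_j)\ge\mathbb E_qh-3/T$.

*Proof.* Let $\mathcal V$ be a $1/(SNT)$-net of the unit ball of $\mathbb R^d$, with $|\mathcal V|\le(3SNT)^d$. Put $K'=\min\{K,|\mathcal V|\}$. Rounding all items to $\mathcal V$ changes $h$ by at most $1/T$. There are at most $N|\mathcal V|^{K'}$ pairs consisting of a slot and a rounded item set. Each pair contributes to $h$ a function with values in $[-S,S]$.

Draw $M=\lceil2S^2N^2T^2\log(3N|\mathcal V|^{K'})\rceil$ independent samples from $q$. By Hoeffding's inequality, with probability at least $2/3$, none of these functions has a sample mean more than $1/(NT)$ below its true mean. This implies property 2. Property 1 holds with probability at least $2/3$ by Markov's inequality. Hence some sample has both properties, and we take the first such sample in a fixed order. Finally, $\log K'=\tilde O(k)$, so $\log M=\tilde O(k)$. ∎

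## Appendix D: Proof of the Lower Bound

We distinguish two cases. In each, $m$ slots of every group are called *active*.

- **Case I:** the planner has private coins, or $B\ge T$. We take $m=n$.
- **Case II:** the planner is coinless and $B<T$. We take $m=\lfloor n/2\rfloor$, and give each active slot its own inactive *partner* in the same group.

If $n=1$ in Case II, we first tie the slots in pairs, replacing $(G,n)$ by $(\lfloor N/2\rfloor,2)$. This restricts $\Theta$, reduces $D$ by a factor of at most $3$, and does not increase $T_{\rm eff}$. A slot left outside the pairs has parameter $0$. Any slot that is neither active nor a partner is always offered $\{0\}$. In all cases,
$$Gn\le N\qquad\text{and}\qquad mG\ge N/3.$$

Let $\mathcal Q=\{\pm1/\sqrt d\}^d$ and $K_0=\min\{K,\lfloor e^{d/32}\rfloor\}$. For $d\ge d_0$ we have $K_0\ge2$ and $\log K_0\ge ck$. Define the group sums
$$s_{t,g}=\sqrt N\sum_{i\in\text{group }g}x_t^i,\qquad s_t=(s_{t,1},\dots,s_{t,G})\in\mathbb R^D.$$

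*Proof of Theorem 5.1.* Lemma D.1 constructs an environment whose rule for choosing item sets does not involve $\theta^\star$. It has two properties.

**(P1)** Each active slot is offered $K_0$ independent uniform draws from $\mathcal Z/\sqrt N$. The set $\mathcal Z\subseteq\mathcal Q$ is determined by the slot and the history, and $|\mathcal Z|\ge|\mathcal Q|/4$. Every other slot is offered a single item.

**(P2)** For every $\theta^\star$, we have $\mathbb E\sum_t\|s_t\|^2\le90\,Nn\,T_{\rm eff}$.

**The prior.** Let $c_1$ be a small constant, and put
$$\sigma^2=\min\{1/(2D),\ c_1D/T_{\rm eff}\},\qquad\nu=\mathcal N(0,\sigma^2I_D).$$
Draw $\vartheta=(\vartheta_1,\dots,\vartheta_G)$ from $\nu$ conditioned on the unit ball. By Markov's inequality, this ball has $\nu$-probability at least $1/2$. Set $\theta^{\star,i}=\vartheta_g/\sqrt n$ for each slot $i$ in group $g$. Then $\|\theta^\star\|\le1$ and
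$$x_t^\top\theta^\star=s_t^\top\vartheta/\sqrt{Nn}.$$

**Bounding the information.** Given $\mathcal H_t$, the item sets and the slate of round $t$ are independent of $\vartheta$. So the posterior $\nu_t$ of $\vartheta$ given $\mathcal H_t$ is proportional to the prior times the logistic likelihoods. Its density with respect to $\nu$ is log-concave. By Lemma E.2, its covariance is at most $\sigma^2I$.

The KL divergence between Bernoulli laws with logits $u$ and $u'$ is at most $(u-u')^2/8$. Take $u'$ to be the posterior mean of the logit. It follows that $y_t$ carries at most $\sigma^2\,\mathbb E\|s_t\|^2/(8Nn)$ nats of conditional mutual information about $\vartheta$. The prior has divergence at most $\log 2$ from $\nu$. By the chain rule and (P2),
$$\mathbb E\,\mathrm{KL}(\nu_t\|\nu)\le\log2+12\sigma^2T_{\rm eff}\le\log2+12c_1D.\tag{5}$$

**The value of the best slate.** Fix $t$ and $\mathcal H_t$. For an active slot $i$ and $u\in\mathbb R^d$, let $f_i(u)=\mathbb E\max_{j\le K_0}v_j^\top u$, where the $v_j$ are its draws from $\mathcal Z$. This function is subadditive and vanishes at $0$.

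Each $v_j$ has density at most $4$ with respect to the uniform law on $\mathcal Q$. So for every $a>0$,
$$f_i(u)\le a^{-1}\log\big(4K_0\,e^{a^2\|u\|^2/(2d)}\big).$$
Optimizing over $a$ shows that $f_i$ is Lipschitz with constant $\sqrt{6\log K_0/d}$.

Two draws are at Euclidean distance less than $1$ only if they differ in fewer than $d/4$ coordinates. This has probability at most $4e^{-d/8}$. For $d\ge d_0$, all $K_0$ draws are therefore pairwise at distance at least $1$ with probability at least $1/2$. The expected maximum of centered Gaussian variables is never negative. So Lemma E.4 shows that $f_i$ has mean at least $c\sigma\sqrt{\log K_0}$ under $\mathcal N(0,\sigma^2I_d)$.

Now put
$$F(\vartheta)=\frac1{\sqrt{Nn}}\sum_g\ \sum_{i\text{ active in }g}f_i(\vartheta_g),\qquad A=mG\sqrt{\frac{\log K_0}{Nn}}\ \ge\ \frac13\sqrt{G\log K_0}.$$
Then $F(0)=0$, $\mathbb E_\nu F\ge cA\sigma$, and $F$ is Lipschitz with constant $A\sqrt{6/D}$.

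**Bounding the regret.** Let $\bar\vartheta$ be the mean of $\nu_t$. Only active slots contribute to the logit regret. Given $\mathcal H_t$, their optimal items contribute $\mathbb E_{\nu_t}F$ to the expected logit. Their chosen items are independent of $\vartheta$, so these contribute at most $F(\bar\vartheta)$.

By Lemma E.3, the conditional logit regret of round $t$ is at least
$$\mathbb E_{\nu_t}F-F(\bar\vartheta)\ge A\sigma\Big(c-2\sqrt{12\,\mathrm{KL}(\nu_t\|\nu)/D}\Big).$$
Take expectations, and use Jensen's inequality and (5). If $c_1$ is small and $d_0$ is large, the result is at least $cA\sigma/2$. Since $G=D/d$, the regret averaged over the prior is at least
$$cTA\sigma\ \ge\ c\,T\sqrt{\frac{Dk}d}\ \min\Big\{\frac1{\sqrt D},\ \sqrt{\frac D{T_{\rm eff}}}\Big\}.$$
Some parameter in the support of the prior has at least this regret. ∎

### D.1 Supporting Lemmas for Theorem 5.1

**Lemma D.1.** For every local planner with budget $B$, there is an environment, not depending on $\theta^\star$, that satisfies (P1) and (P2).

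*Proof.* **Removing the coordinator.** Define the *guessing planner* as follows. Before the first round, each slot independently draws a uniform element of $\mathcal W$. It then acts as if this were the message sequence. We extend its rule arbitrarily to inputs that cannot occur in a real run. Write $\tilde{\mathbb E}$ for expectation under this planner.

Fix any environment and parameter, and fix all randomness other than the guesses. If every slot guesses the message sequence of the real run, the two runs have the same history. This happens with probability at least $2^{-NB}$. Hence every nonnegative function $\Phi$ of the final history satisfies
$$\mathbb E\,\Phi\le2^{NB}\,\tilde{\mathbb E}\,\Phi .\tag{6}$$

Under the guessing planner, consider the probability of a history given all tapes and guesses. It is a factor from the environment and the rewards, times one consistency indicator for each slot. So the (tape, guess) pairs of different slots are independent given $\mathcal H_t$. Their conditional laws do not depend on $\theta^\star$ or on the environment.

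**The item sets.** Put $\lambda=d/(64n)$. Define $\lambda_m=\lambda$ and $\lambda_{i-1}=\lambda_i+16\lambda_i^2/d$. While $\lambda_i\le2\lambda$, each step adds at most $\lambda/n$. Thus all $\lambda_i$ lie in $[\lambda,2\lambda]$.

Fix $\mathcal H_t$ and a group, and number its active slots $1,\dots,m$. We define sets $\mathcal Z_i$, random partial sums $p_i$ and random weights $\omega_i$ recursively, starting from $p_0=0$ and $\omega_0=1$. All laws in this construction refer to the guessing planner given $\mathcal H_t$.

The sets $\mathcal Z_1,\dots,\mathcal Z_{i-1}$ determine the law of $(\omega_{i-1},p_{i-1})$. Apply Lemma D.2 to this law with parameter $\lambda_i$, and call the resulting set $\mathcal Z_i$. Offer slot $i$ a fresh sample of $K_0$ points from $\mathcal Z_i/\sqrt N$, and let $v_i/\sqrt N$ be its choice.

- In Case I, put $p_i=p_{i-1}+v_i$ and $\omega_i=e^{-2\lambda}\omega_{i-1}$.
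- In Case II, let $v_i'/\sqrt N$ be the most likely choice of slot $i$ given $\mathcal H_t$ and its item set. Offer its partner only $-v_i'/\sqrt N$, and put $p_i=p_{i-1}+v_i-v_i'$. Put $\omega_i=\omega_{i-1}$ if $v_i=v_i'$, and $\omega_i=\omega_{i-1}/(2e^{8\lambda})$ otherwise.

The item sets depend on the laws of the current choices and not on the choices themselves. So this is a valid environment, and it satisfies (P1). Also, $p_m$ is the group sum $s_{t,g}$.

**An exponential moment.** Given $\mathcal H_t$, the item set and the choice of slot $i$ are independent of $(\omega_{i-1},p_{i-1})$. Condition on them and apply Lemma D.2. When $v_i=v_i'$ in Case II, use $\lambda_i\le\lambda_{i-1}$ instead. In both cases,
$$\tilde{\mathbb E}\big[\omega_ie^{\lambda_i\|p_i\|^2}\,\big|\,\mathcal H_t\big]\le\tilde{\mathbb E}\big[\omega_{i-1}e^{\lambda_{i-1}\|p_{i-1}\|^2}\,\big|\,\mathcal H_t\big].$$
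Therefore $\tilde{\mathbb E}[\omega_me^{\lambda\|s_{t,g}\|^2}\mid\mathcal H_t]\le1$.

Different groups are independent given $\mathcal H_t$. Let $\Omega$ be the product of the final weights $\omega_m$ over all groups and rounds. Iterating over rounds gives
$$\tilde{\mathbb E}\Big[\Omega\,\exp\Big(\lambda\sum_t\|s_t\|^2\Big)\Big]\le1.\tag{7}$$

In Case I, $\Omega=e^{-2\lambda NT}$. In Case II, the guess of a slot is conditionally uniform over the elements of $\mathcal W$ that agree with its past choices. Whenever $v_i\ne v_i'$, this set shrinks by at least half. This can happen at most $B$ times for each slot, so $\Omega\ge(2e^{8\lambda})^{-NB}$.

**Returning to the real planner.** By Jensen's inequality, (6) and (7),
$$\lambda\,\mathbb E\sum_t\|s_t\|^2\le\begin{cases}NB\log2+2\lambda NT&\text{in Case I,}\\ 2NB\log2+8\lambda NB&\text{in Case II.}\end{cases}$$
After division by $\lambda Nn$, the right sides are at most $45B/d+2T/n$ and $90B/d+8B/n$ respectively. We also always have $\|s_t\|^2\le Gn^2\le Nn$. These bounds together give (P2). ∎

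**Lemma D.2 (Nearly orthogonal items).** Let $(\omega,p)$ be a random pair taking finitely many values in $[0,\infty)\times\mathbb R^d$. Let $\lambda>0$, and put $H=\mathbb E[\omega\,e^{(\lambda+16\lambda^2/d)\|p\|^2}]$. There is a set $\mathcal Z\subseteq\mathcal Q$ with $|\mathcal Z|\ge|\mathcal Q|/4$ such that, for all $v,v'\in\mathcal Z$,
$$\mathbb E\big[\omega\,e^{\lambda\|p+v\|^2}\big]\le e^\lambda H\qquad\text{and}\qquad\mathbb E\big[\omega\,e^{\lambda\|p+v-v'\|^2}\big]\le2e^{4\lambda}H .$$

*Proof.* Write $\bar\omega=\omega e^{\lambda\|p\|^2}$, $u_v=2\lambda p^\top v$ and $a=8\lambda^2\|p\|^2/d$. For fixed $p$, the average of $\cosh(2u_v)$ over $v\in\mathcal Q$ is at most $e^a$.

Apply Markov's inequality to the nonnegative function $v\mapsto\mathbb E[\bar\omega(\cosh(2u_v)-1)]$. At least half of the points $v\in\mathcal Q$ satisfy
$$\mathbb E[\bar\omega\cosh(2u_v)]\le\mathbb E[\bar\omega(2e^a-1)]\le\mathbb E[\bar\omega e^{2a}]=H .$$
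The set of such points is symmetric under $v\mapsto-v$. So at least half of them also satisfy $\mathbb E[\bar\omega u_v]\le0$. Let $\mathcal Z$ consist of the points with both properties.

For all real $u$, we have $e^u-1-u\le2(\cosh u-1)\le\cosh(2u)-1$. Since $\|v\|=1$,
$$\mathbb E\big[\omega e^{\lambda\|p+v\|^2}\big]=e^\lambda\,\mathbb E[\bar\omega e^{u_v}]\le e^\lambda\,\mathbb E\big[\bar\omega(u_v+\cosh(2u_v))\big]\le e^\lambda H.$$
For the second inequality, use $\|v-v'\|^2\le4$ and
$$e^{u_v-u_{v'}}\le\tfrac12\big(e^{2u_v}+e^{-2u_{v'}}\big)\le\cosh(2u_v)+\cosh(2u_{v'}).\qquad∎$$

## Appendix E: Other Useful Results

**Lemma E.1 (Elliptical potential; Abbasi-Yadkori et al., 2011).** Let $W_1=4I_d$ and $W_{t+1}=W_t+u_tu_t^\top$, where $\|u_t\|\le2$. Then $\sum_{t\le T}\|u_t\|^2_{W_t^{-1}}\le2d\log(1+T)$.

**Lemma E.2 (Brascamp and Lieb, 1976).** A probability measure with a log-concave density with respect to $\mathcal N(0,\sigma^2I)$ has covariance at most $\sigma^2I$.

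**Lemma E.3 (Gaussian transport inequality; Talagrand, 1996).** Let $\nu=\mathcal N(0,\sigma^2I)$, let $\nu'$ be a probability measure, and let $F$ be $L$-Lipschitz. Then
$$|\mathbb E_{\nu'}F-\mathbb E_\nu F|\le L\sigma\sqrt{2\,\mathrm{KL}(\nu'\|\nu)}.$$
In particular, the mean of $\nu'$ has norm at most $\sigma\sqrt{2\,\mathrm{KL}(\nu'\|\nu)}$.

**Lemma E.4 (Sudakov's inequality; see Ledoux and Talagrand, 1991).** If $v_1,\dots,v_K\in\mathbb R^d$ are pairwise at distance at least $1$ and $g\sim\mathcal N(0,I_d)$, then $\mathbb E\max_jg^\top v_j\ge c\sqrt{\log K}$.
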